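\documentclass[10pt,a4paper,oneside]{amsart}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title[Uniform convergence to Gaussian mixture processes]{Convergence of neural networks to Gaussian mixture processes, uniformly in the inputs, the inner widths and the depth}
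\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asao, Sakamoto and Takagi showed that a random neural network, evaluated at one input, approaches a Gaussian mixture when its last hidden layer grows and its other layers stay fixed. We prove that the convergence holds in the supremum norm over a bounded set of inputs, uniformly in all the other widths. For Lipschitz activations the weights need only a finite variance, and activations with jumps, such as the sign function, are also covered. For critically scaled ReLU networks whose weights are symmetric with four moments, the error relative to the scale of the output is at most a negative power of the last width, whatever the depth and the other widths.
\end{abstract}

\maketitle

\section{Introduction}

A fully connected network with random weights is close to a Gaussian process when all of its hidden widths $d_1,\dots,d_L$ are large \cite{Nea96,MRH18,LBN18,Han23}. Asao, Sakamoto and Takagi \cite{AST22} asked what remains true when only $d_L$ is large. Assuming moments of all orders and a polynomially bounded activation, they proved that the output at one input converges to a centered Gaussian mixture as $d_L\to\infty$.

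Their theorem keeps the input, the depth and $d_1,\dots,d_{L-1}$ fixed, so the width needed for a given accuracy may depend on all of them. We remove these dependences. The precise statements are Theorems \ref{thm:width} and \ref{thm:depth}.

\begin{theorem}\label{intro1}
Fix the depth and a cube $B$ of inputs. Let the activation be $O(1+|x|^k)$, where $k\ge1$. Let the weights be centered, with $2k$ moments for the hidden weights and biases and two moments for the output weights. Suppose that one of the following holds.
\begin{itemize}
\item The activation satisfies a H\"older condition compatible with its growth.
\item It is such a function plus a bounded function whose variation grows polynomially, and the biases have bounded densities.
\item It is a step function without zeros, and the weights are nondegenerate.
\end{itemize}
Then, as $d_L\to\infty$, the distance between the network and a centered Gaussian mixture process, measured in the supremum norm on $B$, tends to zero \emph{uniformly in $d_1,\dots,d_{L-1}$}. For a bounded number of inputs, measurability of the activation can replace the three alternatives.
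\end{theorem}

\begin{theorem}\label{intro2}
Take the activation $\sqrt2\max\{x,0\}$ and weights with a common symmetric law of variance $1$ and finite fourth moment. Without biases, the Wasserstein distance between the network and its Gaussian mixture process, in the supremum norm on $B$, is at most $Cd_L^{-c}$. The constants $C,c>0$ depend \emph{neither on the depth nor on any width}. Symmetric biases only contribute a scale factor, and the same holds for a class of Lipschitz activations.
\end{theorem}

The proof of Theorem \ref{intro1} carries a polynomial bracketing bound through the layers. Its key step, Lemma \ref{lem:sample}, transfers such a bound from a distribution to a sample of any size using second moments alone. Some comments are in order.

\begin{enumerate}
\item The theorem of \cite{AST22} quoted above is contained in Corollary \ref{cor:fixed}. For $k>1$ our hypotheses allow the output to have infinite variance, a case excluded there.
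\item When all widths grow, we obtain a functional Gaussian process limit (Corollary \ref{cor:gp}). For ReLU this needs two moments, where the best earlier result known to us needs more moments than the input dimension \cite{BD26}. It also covers networks with weights $\pm1$, activations $\pm1$ and no biases.
\item The moment orders $2k$ and $2$ are necessary for tightness of the outputs. Theorem \ref{intro1} can fail for the Heaviside function if a bias has no density, and Theorem \ref{intro2} fails if $\sqrt2$ is increased. We give no rate in Theorem \ref{intro1}, and we do not claim that our exponent $c$ is optimal.
\end{enumerate}

Section \ref{sec:related} compares these results with the literature, and Section \ref{sec:main} proves them. Section \ref{sec:further} treats the Gaussian limit and the counterexamples. Quoted inequalities and one geometric lemma are placed in the supplemental material.

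\section{Related works}\label{sec:related}

Besides \cite{AST22}, mixture limits were obtained by Agrawal et al.\ \cite{APH20} for Gaussian networks with bottlenecks of fixed width, and by Lee et al.\ \cite{LAJ23} for dependent weights. The estimate closest to ours is due to Balasubramanian and Ross \cite{BR25}. For Lipschitz activations they show that replacing the output weights by Gaussian ones costs $O(d_L^{-1/2})$ in a smooth metric. Their bound is uniform in the other widths, but it needs more than two moments, grows with the number of inputs and depends on the depth. Further rates at finitely many inputs, with all layers wide, are in \cite{Cel26,GKR26}; in \cite{Cel26} the depth may grow slowly with the width. We do not improve these finite-dimensional rates.

Functional limit theorems with all layers wide were proved by Bracale et al.\ \cite{BFFP21} for Gaussian weights, and by Hanin \cite{Han23} for weights with all moments and absolutely continuous activations. Rates under additional hypotheses appear in \cite{BGRS24,FHMNP25}. The weakest moment condition we know is that of Bassetti and De Palma \cite{BD26}, who also treat convolutional networks. For a locally Lipschitz activation with derivative $O(1+|x|^{k-1})$, they require $pk^{L-\ell}$ moments in layer $\ell$, where $p>\max\{2,d_0\}$ and $d_0$ is the input dimension. Our condition involves neither $L$ nor $d_0$. We know of no earlier supremum norm theorem for deep networks with discontinuous activations, or of one that is uniform over all depths and inner widths.

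Several of our tools are borrowed. Lemma \ref{lem:max} and Proposition \ref{prop:clt} are variants of the bracketing theory of Ossiander \cite{Oss87}; see also \cite[Sections 2.8 and 2.11]{VW96}. Lemma \ref{lem:cut} is the random sampling construction of cuttings \cite{Cla87,HW87}, and polynomial bracketing bounds for half-spaces under arbitrary measures appear in \cite{BKMS21}. Removing layers by the contraction principle is standard in learning theory \cite{BM02}. The randomly masked linear network and the parameter $\sum_\ell1/d_\ell$ of subsection \ref{sub:depth} come from the single-input analysis of Hanin and Nica \cite{HN20}.

\section{Main result}\label{sec:main}

Subsections \ref{sub:reg} and \ref{sub:clt} concern general random functions. Theorems \ref{intro1} and \ref{intro2} are proved in subsections \ref{sub:width} and \ref{sub:depth}. The labels (F1)--(F6) refer to the supplemental material.

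To avoid measurability questions, we work on a nonempty finite set $T$ and prove bounds independent of $T$; see Remark \ref{rem:func} for infinite sets. The letters $C,c$ denote positive constants that may change from line to line and never depend on $T$ or on the hidden widths. We write $|\cdot|$ for the Euclidean norm. For $x\colon T\to\bR$, $A\subset T$ and a family $\cA$ of subsets of $T$, let
\[
\|x\|:=\max_T|x|,\qquad \osc_Ax:=\max_{s,t\in A}|x(s)-x(t)|,\qquad \osc_{\cA}x:=\max_{A\in\cA}\osc_Ax,
\]
and $(x\otimes x)(s,t):=x(s)x(t)$. Two random functions $U,U'$, or their laws, are compared by
\[
\rho(U,U'):=\inf\bE\min\{1,\|U-U'\|\},\qquad W_1(U,U'):=\inf\bE\|U-U'\|,
\]
where the infima run over couplings. Both distances are jointly convex in the laws, and for fixed $T$ the first metrizes weak convergence. If $\Pi$ is a partition of $T$ and $T'$ consists of one point from each cell, then
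\begin{equation}\label{eq:disc}
\rho(U,U')\le\bE\osc_\Pi U+\bE\osc_\Pi U'+\rho(U|_{T'},U'|_{T'}),
\end{equation}
and likewise for $W_1$.

\subsection{Regular systems}\label{sub:reg}

\begin{definition}
A \emph{system} is a finite family $X=(X_j)$ of independent random functions on $T$. Let
\[
e(X)^2:=\sum_j\|X_j\|^2,\qquad \omega(X,A)^2:=\sum_j(\osc_AX_j)^2 .
\]
For $D\ge1$, we call $X$ \emph{$D$-regular} if $\bE e(X)^2\le D^2$ and, for each integer $m\ge1$, there is a nonrandom partition $\Pi_m$ of $T$ into at most $2^{Dm}$ cells $A$ with $\bE\,\omega(X,A)^2\le4^{-m}$.
\end{definition}

The definition applies in particular to a single random function and to a deterministic family. Two observations will be used often. First, if $g_1,\dots,g_n$ are independent copies of a $D$-regular $g$, then $(g_j/\sqrt n)_{j\le n}$ is $D$-regular. Second, suppose that $\bE e(X)^2\le C$ and that each level $m$ has a partition into at most $C2^{Cm}$ cells with $\bE\,\omega(X,A)^2\le C2^{-cm}$. Then $X$ is $D$-regular with $D=D(C,c)$, as one sees by replacing $m$ with a large fixed multiple of $m$.

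\begin{lemma}\label{lem:sample}
Let $X$ be $D$-regular. There are $C=C(D)$ and a random integer $M\ge1$, with $\bP(M>u)\le4^{1-u}$ for all integers $u\ge1$, such that the following hold for all $m\ge M$.
\begin{itemize}
\item[(1)] $T$ has a partition, depending on $X$, into at most $(2+e(X))^C2^{Cm}$ cells $A$ with $\omega(X,A)\le C2^{-m/2}$.
\item[(2)] Every $A\in\Pi_{2m}$ satisfies $\omega(X,A)\le C(2^{-m/2}+\max_j\|X_j\|)$.
\end{itemize}
Consequently, for each $\eta>0$ there is $D'=D'(D,\eta)$ such that, with probability at least $1-\eta$, the realized value of $X$ is a $D'$-regular deterministic system.
\end{lemma}

\begin{proof}
Let $r:=\lceil D\rceil+1$. Fix $m$ and $A\in\Pi_{2m}$, and write $o_j:=\osc_AX_j$, so that $\sum_j\bE o_j^2\le16^{-m}$. Call $j$ \emph{exceptional} for $A$ if $o_j>2^{-m}$. These events are independent and their probabilities sum to at most $4^{-m}$. Hence $r$ or more of them occur with probability at most $4^{-rm}$.

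The variables $\zeta_j:=4^mo_j^21_{\{o_j\le2^{-m}\}}$ lie in $[0,1]$, and $\sum_j\bE\zeta_j\le1/4$. Since $e^x\le1+2x$ on $[0,1]$, we get $\bE\exp(\sum_j\zeta_j)\le2$. Thus $\bP(\sum_j\zeta_j>2rm)\le2\cdot4^{-rm}$.

Say that level $m$ fails if one of these two events occurs for some $A\in\Pi_{2m}$. As $\Pi_{2m}$ has at most $4^{Dm}$ cells, this has probability at most $3\cdot4^{-m}$. Let $M$ be the least positive integer such that no level $m\ge M$ fails. Summing over levels gives the tail bound.

For $m\ge M$, each $A\in\Pi_{2m}$ has fewer than $r$ exceptional indices. The other indices contribute at most $2rm4^{-m}\le2r2^{-m}$ to $\omega(X,A)^2$, which proves (2). Now split $A$ according to the integers $\lfloor2^mX_j(t)\rfloor$, where $j$ runs over its exceptional indices. There are at most $(2^{m+1}e(X)+2)^r$ pieces, and each has $\omega^2\le2r2^{-m}+r4^{-m}$. This proves (1).

Finally, choose $u=u(D,\eta)$ such that $\bP(M\le u,\ e(X)\le u)\ge1-\eta$. On this event, apply (1) at the levels $m+u$ and use the second observation above.
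\end{proof}

\begin{lemma}\label{lem:max}
Let $X$ be $D$-regular with centered members. Let $\cA$ be a nonrandom family of subsets of $T$, and put $\Delta:=\max_{A\in\cA}\omega(X,A)$. Then
\[
\bE\osc_{\cA}\sum_jX_j\le C(D)\,(\bE\Delta^2)^{1/4}.
\]
\end{lemma}

\begin{proof}
By (F1) we may multiply the $X_j$ by independent random signs. Given $X$, we then have a Rademacher sum with canonical distance $|X(s)-X(t)|$, for which each $A\in\cA$ has diameter at most $\Delta$. Lemma \ref{lem:sample}(1) gives $1+\log N(\epsilon)\le C(M+e(X)+1/\epsilon)$ in the notation of (F2). So the conditional expectation is at most $C(\Delta\sqrt{M+e(X)}+\sqrt\Delta)$. We conclude by the Cauchy--Schwarz inequality, using $\bE[M+e(X)]\le C$ and $\bE\Delta^2\le4D^2$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $h=(h_i)$ be a deterministic $D$-regular system. Let $w_i$ be independent copies of a centered variable $w\in L^p$, where $p\ge2$, and put $z:=\sum_iw_ih_i$. Then, with $C=C(D,p)$,
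\[
(\bE\|z\|^p)^{1/p}\le C\|w\|_{L^p},\qquad \|\osc_Az\|_{L^p}\le C\|w\|_{L^p}\,\omega(h,A)^{1/2}\quad(A\subset T).
\]
For fixed $w$ and $D$, the variables $\|z\|^p$ are uniformly integrable over all $T$ and $h$.
\end{lemma}

\begin{proof}
By homogeneity assume $\|w\|_{L^p}=1$. Then $(w_ih_i)$ is $D$-regular, and Lemma \ref{lem:max} gives $\bE\osc_Az\le C\omega(h,A)^{1/2}$. Taking $A=T$ and using $\bE|z(t)|\le D$, we get $\bE\|z\|\le C$. Since $p\ge2$,
\[
\bE\max_i\|w_ih_i\|^p\le\sum_i\|h_i\|^p\le D^p,\qquad \bE\max_i(\osc_Aw_ih_i)^p\le\omega(h,A)^p .
\]
Both inequalities now follow from (F3) and $\omega(h,A)\le2D$.

For the last claim, write $w=w'+w''$ with both parts centered, $w'$ bounded and $\|w''\|_{L^p}$ arbitrarily small. Split $z=z'+z''$ accordingly. By the first inequality, $\|z'\|$ is bounded in $L^{p+1}$ and $\|z''\|$ is small in $L^p$, uniformly in $T$ and $h$.
\end{proof}

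\subsection{A limit theorem for regular random functions}\label{sub:clt}

Call a covariance kernel $K$ on $T$ \emph{$D$-tame} if, for each $m\ge1$, there is a partition of $T$ into at most $2^{Dm}$ cells of diameter at most $2^{-m}$ in the canonical distance of $G\sim\cN(0,K)$. In that case $1+\log N(\epsilon)\le C/\epsilon$ for $\epsilon\le1$. By (F2), every partition $\Pi$ whose cells have diameter at most $2^{-m}$ satisfies
\begin{equation}\label{eq:gauss}
\bE\osc_\Pi G\le C(D)2^{-m/2}.
\end{equation}
If $g$ is $D$-regular, then $\bE[g\otimes g]$ is $D$-tame.

\begin{proposition}\label{prop:clt}
Let $\cG$ be a class of $D$-regular random functions, each on its own finite set, such that the variables $\|g\|^2$, $g\in\cG$, are uniformly integrable. Let $X_j:=g_j/\sqrt n$, where $g_1,\dots,g_n$ are independent copies of $g$. As $n\to\infty$, the following hold uniformly in $g\in\cG$.
\begin{itemize}
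\item[(1)] $\max_j\|X_j\|$ and $\|\sum_jX_j\otimes X_j-\bE[g\otimes g]\|$ tend to $0$ in probability.
\item[(2)] If the members of $\cG$ are centered, then $\rho\big(\sum_jX_j,\cN(0,\bE[g\otimes g])\big)\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
For every $R>0$ we have $\bE\max_j\|X_j\|^2\le R/n+\bE[\|g\|^2;\|g\|^2>R]$, so the left side tends to $0$ uniformly. Put $\Delta_m:=\max_{A\in\Pi_{2m}}\omega(X,A)$. Lemma \ref{lem:sample}(2) gives
\[
\bE\Delta_m^2\le C\big(2^{-m}+\bE\max_j\|X_j\|^2\big)+4\,\bE[e(X)^2;M>m].
\]
The variables $e(X)^2$ are averages of copies of $\|g\|^2$, so they are uniformly integrable. Therefore
\begin{equation}\label{eq:equi}
\lim_{m\to\infty}\limsup_{n\to\infty}\sup_{g\in\cG}\bE\Delta_m^2=0 .
\end{equation}
Let $T'$ consist of one representative of each cell of $\Pi_{2m}$. It has at most $4^{Dm}$ points.

Replacing $s,t$ by their representatives changes $\sum_jX_j(s)X_j(t)$ by at most $2e(X)\Delta_m$, whose expectation is at most $2D(\bE\Delta_m^2)^{1/2}$. At each pair in $T'\times T'$ the weak law of large numbers holds uniformly, by truncation and uniform integrability. Together with \eqref{eq:equi}, this proves (1).

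For (2), use \eqref{eq:disc} with $\Pi_{2m}$. The oscillation terms are at most $C(\bE\Delta_m^2)^{1/4}+C2^{-m}$ by Lemma \ref{lem:max} and \eqref{eq:gauss}. For fixed $m$, the last term tends to $0$ uniformly. Indeed, every sequence in $\cG$ has a subsequence along which $T'$ has constant size and the covariance on $T'$ converges, and the Lindeberg--Feller theorem applies to it by uniform integrability. Now let $m\to\infty$.
\end{proof}

\subsection{Convergence uniform in the widths}\label{sub:width}

\subsubsection*{\bf Settings}
Fix a closed cube $B\subset\bR^{d_0}$. From now on $T\subset B$. The weights $w^{(\ell)}_{i,j}$ $(0\le\ell\le L)$ and biases $b^{(\ell)}_j$ $(0\le\ell<L)$ are mutually independent. They are distributed as variables $w^{(\ell)}$ and $b^{(\ell)}$ whose laws do not depend on the widths. For a measurable activation $\sigma$, define $h^{(0)}_i(t):=t_i/\sqrt{d_0}$ and
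\[
y^{(\ell)}_j:=b^{(\ell)}_j+\sum_{i=1}^{d_\ell}w^{(\ell)}_{i,j}h^{(\ell)}_i,\qquad
h^{(\ell+1)}_j:=\frac{\sigma(y^{(\ell)}_j)}{\sqrt{d_{\ell+1}}},\qquad
S:=\sum_{i=1}^{d_L}w^{(L)}_{i,1}h^{(L)}_i .
\]
Thus $S$ is the output studied in \cite{AST22}. Let $\cF_\ell$ be generated by the weights and biases with superscript less than $\ell$; it determines $h^{(\ell)}=(h^{(\ell)}_i)_{i\le d_\ell}$. Conditioning on $\cF_\ell$ means freezing these variables and integrating over the others. Put $v_\ell:=\bE|w^{(\ell)}|^2$.

\begin{definition}
The \emph{Gaussian mixture process} $Z$ of the network has conditional law $\cN(0,K)$ given $\cF_{L-1}$, where
\[
K:=v_L\,\bE\big[\sigma(y^{(L-1)}_1)\otimes\sigma(y^{(L-1)}_1)\,\big|\,\cF_{L-1}\big].
\]
\end{definition}

The kernel $K$ does not involve $d_L$. It is finite under the following assumption.

\begin{assumption}\label{ass}
For some $q\ge2$ we have $|\sigma(x)|\le C(1+|x|)^{q/2}$, $w^{(\ell)},b^{(\ell)}\in L^q$ for $\ell<L$, and $w^{(L)}\in L^2$. The variables $w^{(1)},\dots,w^{(L)}$ are centered. In addition, one of the following holds.
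\begin{itemize}
\item[(R0)] Only sets $T$ with at most a fixed number of points are admitted.
\item[(R1)] For some $\alpha\in(0,1]$, we have $|\sigma(x)-\sigma(x')|\le CR^{q/2-\alpha}|x-x'|^\alpha$ whenever $R\ge1$ and $x,x'\in[-R,R]$.
\item[(R2)] $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ satisfies (R1) and $\sigma_2$ is bounded. For some $\kappa\ge1$, the total variation of $\sigma_2$ on $[-R,R]$ is at most $CR^\kappa$ for all $R\ge1$. Each $b^{(\ell)}$ has a bounded density.
\item[(R3)] $\sigma$ has no zeros and is constant on each component of $\bR\setminus J$, where $J$ is finite. Moreover $v_\ell>0$ for $1\le\ell<L$.
\end{itemize}
\end{assumption}

With $q=2$, (R1) covers every Lipschitz function and (R2) covers the Heaviside and floor functions. Condition (R3) covers the sign function, with value $1$ at $0$, and allows discrete weights and zero biases.

\begin{lemma}\label{lem:act}
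Under Assumption \ref{ass}, fix $\ell<L$ and $D$. Let $h$ be a possible value of $h^{(\ell)}$ that is $D$-regular, and put
\[
y:=b^{(\ell)}_1+\sum_iw^{(\ell)}_{i,1}h_i,\qquad f:=\sigma(y).
\]
Then $f$ is $D'$-regular, where $D'$ does not depend on $h$, $T$ or the widths. The variables $\|f\|^2$ obtained in this way are uniformly integrable.
\end{lemma}

\begin{proof}
Put $Y:=1+\|y\|$. Take a cell $A$ of the partition $\Pi_m$ of $h$ and a point $t\in A$. Let $\Delta:=\osc_Ay$ and $\delta:=2^{-m/4}$. Then
\[
Y^q\text{ is uniformly integrable},\qquad \|\Delta\|_{L^q}\le C\delta^2,\qquad \bP(\Delta>\delta)\le C\delta .
\]
For $\ell\ge1$ this follows from Lemma \ref{lem:lin}. For $\ell=0$ it follows from the Cauchy--Schwarz inequality, because $d_0$ is fixed. Since $\|f\|^2\le CY^q$, only the partitions remain to be found. Under (R0), singletons will do. In the other cases it suffices to prove $\bE(\osc_Af)^2\le C\delta^c$.

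Under (R1), H\"older's inequality gives
\[
\bE(\osc_Af)^2\le C\,\bE[Y^{q-2\alpha}\Delta^{2\alpha}]\le C\delta^{4\alpha}.
\]

Under (R2), the same bound handles $\sigma_1$. Let $R:=\delta^{-1/(2\kappa)}$, and let $F(x)$ be the variation of $\sigma_2$ on $[-R-1,x]$. If $\Delta\le\delta$ and $|y(t)|\le R$, then $\osc_A\sigma_2(y)\le F(y(t)+\delta)-F(y(t)-\delta)$. As $F$ is nondecreasing,
\[
\int_{-R}^R\big(F(x+\delta)-F(x-\delta)\big)\,dx\le2\delta F(R+1)\le C\delta R^\kappa .
\]
The density of $y(t)$ is at most the supremum of the bias density, and $\sigma_2$ is bounded. Hence $\bE(\osc_A\sigma_2(y))^2\le C(\delta+R^{-1}+\delta R^\kappa)\le C\delta^c$.

Suppose that (R3) holds and $\ell\ge1$. Each $h_i$ takes values in the finite set $d_\ell^{-1/2}\sigma(\bR)$. If $\omega(h,A)=0$, then $f$ is constant on $A$. Otherwise $d_\ell^{-1/2}\le C\omega(h,A)\le C\delta$. With $Q$ as in (F4), choose $a>0$ such that $Q(w^{(\ell)},a)<1$, and put $a':=a\,d_\ell^{-1/2}\min|\sigma|$. Then $Q(w^{(\ell)}h_i(t),a')\le Q(w^{(\ell)},a)$ for every $i$, so (F4) gives $Q(y(t),a')\le Cd_\ell^{-1/2}$. It follows that
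\[
Q(y(t),2\delta)\le(1+2\delta/a')\,Cd_\ell^{-1/2}\le C\delta .
\]
The bounded function $f$ is constant on $A$ unless $\Delta>\delta$ or $y(t)$ is within $\delta$ of $J$. Thus $\bE(\osc_Af)^2\le C\delta$.

Under (R3) with $\ell=0$ we use other partitions. Apply Lemma \ref{lem:cut} with $\epsilon=2^{-m}$ to each affine function $y-x$, $x\in J$, and take the common refinement. It has at most $C2^{Cm}$ cells $A$, each with $\bE(\osc_Af)^2\le C2^{-m}$.
\end{proof}

\begin{theorem}[Uniformity in the widths]\label{thm:width}
Fix $L$ and suppose that Assumption \ref{ass} holds. Then the variables $\|S\|$, over all widths and all $T$, form a tight family, and
\begin{equation}\label{eq:main}
\lim_{d_L\to\infty}\ \sup_{d_1,\dots,d_{L-1}\ge1}\ \sup_T\ \bE\,\rho\big(\cL(S\mid\cF_{L-1}),\cN(0,K)\big)=0 .
\end{equation}
In particular, $\rho(S,Z)\to0$ with the same uniformity.
\end{theorem}

\begin{proof}
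We claim that for each $\eta>0$ there is $D$, independent of $T$ and the widths, such that
\begin{equation}\label{eq:reg}
\bP(\text{the value of }h^{(\ell)}\text{ is $D$-regular})\ge1-\eta\qquad(0\le\ell\le L).
\end{equation}
For $\ell=0$, cut $B$ into dyadic subcubes. Suppose that $h^{(\ell)}$ has a $D_\ell$-regular value, and condition on $\cF_\ell$. Then $h^{(\ell+1)}$ consists of $d_{\ell+1}$ independent copies of $f/\sqrt{d_{\ell+1}}$, so it is a regular system by Lemma \ref{lem:act}. By Lemma \ref{lem:sample}, its value is $D_{\ell+1}$-regular with conditional probability at least $1-\eta/L$, for a suitable $D_{\ell+1}$. Induction proves \eqref{eq:reg}.

Tightness follows from \eqref{eq:reg} for $\ell=L$ and Lemma \ref{lem:lin} with $p=2$.

Given $\cF_{L-1}$, the output is $d_L^{-1/2}$ times a sum of $d_L$ independent copies of $g:=w^{(L)}f$. Here $f$ is as in Lemma \ref{lem:act} with $\ell=L-1$, and it is independent of $w^{(L)}$. The function $g$ is centered and has covariance $K$. As $h^{(L-1)}$ ranges over its $D$-regular values, for all $T$ and all widths, these functions form a class to which Proposition \ref{prop:clt}(2) applies. By \eqref{eq:reg}, the upper limit in \eqref{eq:main} is therefore at most $\eta$, which was arbitrary. The last assertion follows from the convexity of $\rho$.
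\end{proof}

\begin{corollary}\label{cor:fixed}
If $d_1,\dots,d_{L-1}$ are fixed, then $\sup_T\rho(S,Z)\to0$ remains true without centering $w^{(L-1)}$ and without any condition on the laws of $w^{(\ell)},b^{(\ell)}$ for $\ell\le L-2$.
\end{corollary}

\begin{proof}
The set $\sqrt{d_{L-1}}\,h^{(L-1)}(B)$ lies in an $\cF_{L-1}$-measurable cube, by the growth bound on $\sigma$. Given $\cF_{L-1}$, apply Theorem \ref{thm:width} to the remaining network, which has one hidden layer and inputs in that cube. Then use dominated convergence.
\end{proof}

\begin{remark}\label{rem:func}
A bound on $\rho$ or $W_1$ that holds for all finite $T$ also holds for countable $T$. To see this, take a weak limit, in the product topology, of optimal couplings on increasing finite subsets. If $\sigma$ is continuous, choose $T$ dense in $B$. The limit process is then approximable in the supremum norm by continuous functions, so it has continuous paths, and we obtain weak convergence in $C(B)$. A fixed number $n$ of outputs is handled by the same proof, with index set $T\times\{1,\dots,n\}$ and $g(t,j):=w^{(L)}_{1,j}f(t)$.
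\end{remark}

\subsection{Convergence uniform in the depth}\label{sub:depth}

\begin{assumption}\label{ass2}
All weights are distributed as one symmetric variable $w$ with $\bE w^2=1$ and $\bE w^4<\infty$. The biases are symmetric and lie in $L^3$. The activation is
\[
\sigma=\lambda\phi+\mu\psi,\qquad\lambda^2+\mu^2=1,
\]
where $\phi$ is odd, $\psi$ is even, both are $1$-Lipschitz, and $\psi(0)=0$. Finally, $\lambda\mu\ne0$ or $\bE w^4>1$.
\end{assumption}

This covers $\sqrt2\max\{x,0\}=(x+|x|)/\sqrt2$ and critically scaled leaky ReLU. It also covers $\tanh$, unless the weights are random signs. In this subsection the constants depend only on $B$, $\lambda$, $\mu$ and the law of $w$. Put $\beta:=\sum_{\ell=1}^L1/d_\ell$. We bound the oscillation of $S$ in two ways, one effective for small $\beta$ and the other for large $\beta$.

\begin{lemma}\label{lem:holder}
Under Assumption \ref{ass2},
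\[
\bE\sup_{s\ne t\in B}\frac{|S(s)-S(t)|}{|s-t|^{1/2}}\le Ce^{C\beta}.
\]
\end{lemma}

\begin{proof}
All functions in the network are Lipschitz on $B$, so their gradients exist almost everywhere. Let $r:=d_0+1$, and write $\|\cdot\|_r$ for the norm of $L^r(B)$. Put $y^{(L)}_1:=S$, $\gamma^{(\ell)}_i:=|\nabla h^{(\ell)}_i|^2$ and
\[
\Phi_\ell:=\bE\Big\|\sum_i\gamma^{(\ell)}_i\Big\|_r^2+\sum_i\bE\|\gamma^{(\ell)}_i\|_r^2,\qquad A_\ell:=\bE\|\nabla y^{(\ell)}_1\|_{2r}^4 .
\]
Average first over the signs of the $w^{(\ell)}_{i,1}$. Jensen's inequality (note that $2r\ge4$) and Khintchine's inequality at each point of $B$ give the first bound in
\[
A_\ell\le C\,\bE\Big\|\sum_i|w^{(\ell)}_{i,1}|^2\gamma^{(\ell)}_i\Big\|_r^2\le C\Phi_\ell .
\]
The second bound is (F5), applied given $\cF_\ell$ to the centered terms $(|w^{(\ell)}_{i,1}|^2-1)\gamma^{(\ell)}_i$.

For a Lipschitz function $y$ on $B$, we have almost everywhere
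\[
\tfrac12\big(|\nabla(\sigma(y))|^2+|\nabla(\sigma(-y))|^2\big)=\lambda^2|\nabla(\phi(y))|^2+\mu^2|\nabla(\psi(y))|^2\le|\nabla y|^2 .
\]
Given $\cF_\ell$, the functions $y^{(\ell)}_j$ are independent and symmetric. Hence
\[
0\le\sum_j\bE[\gamma^{(\ell+1)}_j\mid\cF_\ell]\le\sum_i\gamma^{(\ell)}_i,\qquad
\sum_j\bE\|\gamma^{(\ell+1)}_j\|_r^2\le\frac{4A_\ell}{d_{\ell+1}} .
\]
Apply (F5) again, centering the $\gamma^{(\ell+1)}_j$ at their conditional means. This gives
\[
\Phi_{\ell+1}\le\Phi_\ell+CA_\ell/d_{\ell+1}\le(1+C/d_{\ell+1})\Phi_\ell .
\]
Since $\Phi_0\le C$, we obtain $A_L\le Ce^{C\beta}$. Morrey's inequality bounds the H\"older seminorm of order $1-d_0/(2r)>1/2$ by $C\|\nabla S\|_{2r}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:flat}
Under Assumption \ref{ass2}, $\bE\osc_TS\le Ce^{-c\beta}$.
\end{lemma}

\begin{proof}
Take new independent random signs, and put $\xi^{(\ell)}_j:=\lambda\eps_{\ell,j}+\mu\eps'_{\ell,j}$. Define, backwards in $\ell$,
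\[
a^{(L)}_j:=w^{(L)}_{j,1},\qquad a^{(\ell-1)}_i:=\frac1{\sqrt{d_\ell}}\sum_{j=1}^{d_\ell}\xi^{(\ell)}_ja^{(\ell)}_jw^{(\ell-1)}_{i,j},\qquad
m_\ell:=\bE\max_T\sum_ja^{(\ell)}_jh^{(\ell)}_j .
\]
By symmetry, $\bE\osc_TS=2m_L$.

We first show that $m_\ell\le m_{\ell-1}$. Abbreviate $a_j=a^{(\ell)}_j$, $y_j=y^{(\ell-1)}_j$, $\eps_j=\eps_{\ell,j}$ and $\eps'_j=\eps'_{\ell,j}$. The families $(a_j)$ and $(y_j)$ are independent, and each has a law invariant under sign changes of its members. Replacing $a_j$ by $\eps'_ja_j$ and $y_j$ by $\eps_j\eps'_jy_j$, we get
\[
\sqrt{d_\ell}\,m_\ell=\bE\max_T\sum_j\big(\eps_j\lambda a_j\phi(y_j)+\eps'_j\mu a_j\psi(y_j)\big)
\le\bE\max_T\sum_j\xi^{(\ell)}_ja_jy_j=\sqrt{d_\ell}\,m_{\ell-1}.
\]
The inequality is (F6) for $2d_\ell$ signs. In the last equality, the biases drop out because their contribution is centered and constant on $T$.

Put $R_\ell^2:=d_\ell^{-1}\sum_j(\xi^{(\ell)}_ja^{(\ell)}_j)^2$ and $R_{L+1}:=1$. Given $a^{(1)}$ and $\xi^{(1)}$, each $a^{(0)}_i$ has second moment $R_1^2$. Therefore $m_0\le C\,\bE R_1$, and it remains to prove
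\begin{equation}\label{eq:decay}
\bE R_\ell\le(1-c/d_\ell)\,\bE R_{\ell+1}\qquad(1\le\ell\le L).
\end{equation}
Condition on $a^{(\ell+1)}$ and $\xi^{(\ell+1)}$ if $\ell<L$. Then $R_\ell^2$ is distributed as $R_{\ell+1}^2\bar Y$, where $\bar Y$ is the mean of $d_\ell$ independent copies $Y_j$ of $Y=\xi^2\zeta^2$. Here $\xi$ is a copy of $\xi^{(\ell)}_1$, and $\zeta=\sum_iu_iw_i$ is independent of it, with $u$ a unit vector and $w_i$ independent copies of $w$. In particular $\bE Y=1$.

We have $\bE|Y-1|\ge c$ uniformly in $u$. Indeed, by Jensen's inequality this expectation dominates both $\bE|\xi^2-1|=2|\lambda\mu|$ and $\bE|\zeta^2-1|$. If $\bE w^4>1$, then $\bE(\zeta^2-1)^2\ge\min\{2,\bE w^4-1\}>0$. The variables $\zeta^4$ are uniformly integrable by Lemma \ref{lem:lin} on a one-point set, so in that case $\bE|\zeta^2-1|\ge c$.

Now (F1), Khintchine's inequality and the Cauchy--Schwarz inequality give
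\[
2\,\bE(1-\bar Y)_+=\bE|\bar Y-1|\ge\frac c{d_\ell}\,\bE\Big(\sum_j(Y_j-1)^2\Big)^{1/2}\ge\frac{c}{\sqrt{d_\ell}}\,\bE|Y-1| .
\]
Consequently
\[
2\big(1-\bE\sqrt{\bar Y}\big)=\bE\big(1-\sqrt{\bar Y}\big)^2\ge\tfrac14\bE\big[(1-\bar Y)_+^2\big]\ge c/d_\ell ,
\]
which proves \eqref{eq:decay}.
\end{proof}

\begin{theorem}[Uniformity in the depth]\label{thm:depth}
Suppose that Assumption \ref{ass2} holds, and put $V^2:=\sum_{\ell<L}\|b^{(\ell)}\|_{L^3}^2$. For all $L\ge1$, all $d_1,\dots,d_L\ge1$ and all finite $T\subset B$,
\[
W_1(S,Z)\le\bE\,W_1\big(\cL(S\mid\cF_{L-1}),\cN(0,K)\big)\le C(1+V)\,d_L^{-c},
\]
where $C,c>0$ depend only on $B$, $\lambda$, $\mu$ and the law of $w$.
\end{theorem}

The factor $1+V$ reflects the size of the output: for ReLU, $\bE S(t)^2=|t|^2/d_0+\sum_{\ell<L}\bE|b^{(\ell)}|^2$.

\begin{proof}
The first inequality is convexity. Cut $B$ into $N=k^{d_0}$ congruent subcubes. Let $\Pi$ be the induced partition of $T$, and $T'$ a set of representatives. Lemmas \ref{lem:holder} and \ref{lem:flat} give
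\[
\bE\osc_\Pi S\le C\min\{e^{C\beta}k^{-1/2},e^{-c\beta}\}\le Ck^{-\theta}
\]
for a constant $\theta>0$. The last step bounds the minimum by the weighted geometric mean in which $\beta$ cancels. For fixed $T$ and inner widths, the conditional central limit theorem shows that $S\to Z$ in law as $d_L\to\infty$. By Fatou's lemma, $\bE\osc_\Pi Z\le Ck^{-\theta}$ as well.

Condition on $\cF_{L-1}$. Then $S|_{T'}$ is a normalized sum of $d_L$ independent copies of the centered vector $g:=w^{(L)}_{1,1}\sigma(y^{(L-1)}_1)|_{T'}$. Put $\Lambda:=\bE[|g|^3\mid\cF_{L-1}]^{1/3}$. Let $F\colon\bR^{T'}\to\bR$ be $1$-Lipschitz for $\|\cdot\|$, hence also for $|\cdot|$. Put $F_\tau(x):=\bE F(x+\tau\Gamma)$, where $\Gamma$ is a standard Gaussian vector. Then $|F-F_\tau|\le\tau\sqrt N$, and integration by parts gives
\[
|\partial_u^3F_\tau(x)|=\tau^{-2}\big|\bE[\partial_uF(x+\tau\Gamma)((u\cdot\Gamma)^2-|u|^2)]\big|\le2\tau^{-2}|u|^3 .
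\]
Replace the copies of $g$ one at a time by centered Gaussian vectors with the same covariance, whose third absolute moments are at most $C\Lambda^3$. By Taylor's formula, the expectation of $F_\tau$ changes by at most $C\tau^{-2}\Lambda^3d_L^{-1/2}$ in total. Take $\tau=\Lambda d_L^{-1/6}$, the case $\Lambda=0$ being trivial. By Kantorovich duality, the conditional $W_1$ distance on $T'$ is at most $C\sqrt N\Lambda d_L^{-1/6}$.

Since $\frac12(\sigma(x)^2+\sigma(-x)^2)\le x^2$, symmetry gives $\bE|h^{(\ell+1)}(t)|^2\le\bE|h^{(\ell)}(t)|^2+\bE|b^{(\ell)}|^2$. We also have $\|\sum_iu_iw_i\|_{L^3}\le C|u|$ for every vector $u$. Hence
\[
\bE\Lambda\le C\sum_{t\in T'}\big(\bE|h^{(L-1)}(t)|+V\big)\le CN(1+V).
\]
Apply \eqref{eq:disc} conditionally and take expectations. The resulting bound is
\[
Ck^{-\theta}+C(1+V)k^{3d_0/2}d_L^{-1/6},
\]
and the choice $k=\lceil d_L^{1/(18d_0)}\rceil$ finishes the proof.
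\end{proof}

\section{The Gaussian limit and sharpness}\label{sec:further}

\subsection{Convergence to a Gaussian process}

When the inner widths grow too, the kernel of the mixture becomes deterministic. Define
\[
K_1:=\bE\big[\sigma(y^{(0)}_1)\otimes\sigma(y^{(0)}_1)\big],\qquad
K_{\ell+1}:=\bE\big[\sigma(G_\ell+b^{(\ell)})\otimes\sigma(G_\ell+b^{(\ell)})\big],
\]
where $G_\ell\sim\cN(0,v_\ell K_\ell)$ is independent of $b^{(\ell)}$. Under Assumption \ref{ass}, these kernels are bounded on $B\times B$.

\begin{corollary}\label{cor:gp}
Under Assumption \ref{ass} with (R1), (R2) or (R3), we have $\sup_T\rho(S,G_L)\to0$ as $\min\{d_1,\dots,d_L\}\to\infty$.
\end{corollary}

\begin{proof}
Take any sequence of widths with minimum tending to infinity, and any sequence of sets $T$. Put $\hat K_\ell:=\sum_ih^{(\ell)}_i\otimes h^{(\ell)}_i$ and $\bar K_\ell:=\bE[\hat K_\ell\mid\cF_{\ell-1}]$. By \eqref{eq:reg}, Lemma \ref{lem:act} and Proposition \ref{prop:clt}(1), both $\max_i\|h^{(\ell)}_i\|$ and $\|\hat K_\ell-\bar K_\ell\|$ tend to $0$ in probability for $1\le\ell\le L$.

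We show by induction that $\|\bar K_\ell-K_\ell\|\to0$ in probability. For $\ell=1$ the kernels coincide. Assume the claim for $\ell$. By passing to subsequences, it suffices to treat an outcome for which $\max_i\|h^{(\ell)}_i\|\to0$ and $\|\hat K_\ell-K_\ell\|\to0$. Choose pairs $(s,t)$ attaining $\|\bar K_{\ell+1}-K_{\ell+1}\|$. Passing to a further subsequence, we may assume that the $2\times2$ matrices of $K_\ell$ at $s,t$ converge.

By the Lindeberg--Feller theorem, the conditional law of $(y^{(\ell)}_1(s),y^{(\ell)}_1(t))$ has the same limit as the law of $(G_\ell(s)+b^{(\ell)},G_\ell(t)+b^{(\ell)})$. The marginals of this limit do not charge the discontinuities of $\sigma$. There are none under (R1). Under (R2) they are countable and the bias has a density. Under (R3) they are finite in number and the Gaussian variances are at least $v_\ell\min\sigma^2>0$. The products of the two activations are uniformly integrable, by Lemma \ref{lem:lin} on $\{s,t\}$ for the network and by the boundedness of $K_\ell$ for the Gaussian vectors. Thus $\bar K_{\ell+1}(s,t)-K_{\ell+1}(s,t)\to0$, which completes the induction.

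We now know that $\|K-v_LK_L\|\to0$ in probability. For $0<\eta<1$, the proof of Theorem \ref{thm:width} gives $D$, independent of $T$ and the widths, such that $K$ is $D$-tame with probability at least $1-\eta$. On a fixed finite set, tameness is a closed condition. Hence $v_LK_L$ is $D$-tame on every $T$.

When $K$ is $D$-tame, apply \eqref{eq:disc} to the common refinement of the level $m$ partitions of these two kernels. By \eqref{eq:gauss}, $\rho(\cN(0,K),G_L)$ is at most $C2^{-m/2}$ plus the distance between the restrictions to at most $4^{Dm}$ points. That distance tends to $0$ with $\|K-v_LK_L\|$. As $m$ and $\eta$ are arbitrary, $\bE\rho(\cN(0,K),G_L)\to0$. Theorem \ref{thm:width} finishes the proof.
\end{proof}

\subsection{Necessity of the assumptions}

The next proposition shows that the moment conditions cannot be weakened in the tightness assertion of Theorem \ref{thm:width} or in Corollary \ref{cor:gp}. It applies to $\max\{x,0\}^k$ with $q=2k$.

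\begin{proposition}
Let the weights and biases be symmetric, and let no weight vanish almost surely. Suppose that $|\sigma(x)|\ge cx^{q/2}$ for $x\ge0$, and fix $t\ne0$. If $S(t)$ is tight along every sequence of widths whose minimum tends to infinity, then $w^{(\ell)},b^{(\ell)}\in L^q$ for $\ell<L$, and $w^{(L)}\in L^2$.
\end{proposition}

\begin{proof}
All functions are evaluated at $t$. By the Paley--Zygmund inequality, $\bP(\sum_i\eps_iu_i\ge|u|/2)\ge3/32$ for every vector $u$. Choose $a,p>0$ such that $\bP(|w^{(\ell)}|\ge a)\ge p$ for all $\ell$. With probability at least $p/2$, the indices with $|w^{(\ell)}_{i,1}|\ge a$ carry at least a fraction $p/2$ of $|u|^2$. Hence $\bP(\sum_iw^{(\ell)}_{i,1}u_i\ge c|u|)\ge c$. A bias is nonnegative with probability at least $1/2$, so
\begin{equation}\label{eq:lower}
\bP\big(|h^{(\ell+1)}|\ge c\,d_{\ell+1}^{-1/2}|h^{(\ell)}|^{q/2}\,\big|\,\cF_\ell\big)\ge c,\qquad
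\bP\big(|S|\ge c|h^{(L)}|\,\big|\,\cF_L\big)\ge c .
\end{equation}
In particular $\bP(h^{(\ell)}\ne0)\ge c^\ell$.

Suppose that $w^{(\ell)}$ or $b^{(\ell)}$ is not in $L^q$ for some $\ell<L$. Set all hidden widths except $d_{\ell+1}$ equal to $n$. Given $h^{(\ell)}\ne0$, the variable $y^{(\ell)}_1$ is symmetric and has an independent summand outside $L^q$. Thus $\bE[\sigma(y^{(\ell)}_1)^2\mid\cF_\ell]=\infty$. By the law of large numbers, $|h^{(\ell+1)}|\to\infty$ on this event as $d_{\ell+1}\to\infty$. By \eqref{eq:lower}, we can choose $d_{\ell+1}\ge n$ with $\bP(|S|>n)\ge c^L/2$. Letting $n\to\infty$ contradicts tightness.

If $w^{(L)}\notin L^2$, then $\sum_i(w^{(L)}_{i,1}h^{(L)}_i)^2\to\infty$ on $\{h^{(L-1)}\ne0\}$ as $d_L\to\infty$. The Paley--Zygmund bound for the signs of the output weights gives the same contradiction.
\end{proof}

\begin{example}
Neither the density condition in (R2) nor the absence of zeros in (R3) can be dropped. Take $d_0=1$, $B=[0,1]$, $L=2$ and $\sigma=1_{(0,\infty)}$. Let $w^{(0)},w^{(2)}$ be random signs and $w^{(1)}$ standard Gaussian. Let $b^{(0)}$ be uniform on $[-1,0]$ and $b^{(1)}=0$.

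As $t$ increases, the first-layer neurons with weight $+1$ switch on one at a time. Given $\cF_1$, the function $\sqrt{d_1}\,y^{(1)}_1$ therefore runs through a Gaussian random walk. Fix $n$. If $d_1$ is large and $T$ is a fine enough grid, then with probability close to $1$ the grid sees this walk at all the times $4,4^2,\dots,4^n$. These values have correlations at most $1/2$, so any two of them are both positive with probability at most $1/3$. At the corresponding inputs, $K$ has diagonal entries $1/2$ and off-diagonal entries at most $1/3$.

By Slepian's lemma, $\max_TZ\to\infty$ in probability as $n\to\infty$. On the other hand, $\|S\|\le\sqrt{d_2}$. Hence the supremum in \eqref{eq:main} equals $1$ for every $d_2$.
\end{example}

\begin{example}
Theorem \ref{thm:depth} fails for $\sigma(x)=\gamma\sqrt2\max\{x,0\}$ with $\gamma>1$. Take standard Gaussian weights, zero biases and one input with $|t|^2=d_0$. Fix $d_L$ and let the inner widths grow. Then $S$ and $Z$ converge in law to $\gamma^LS_0$ and $\gamma^LZ_0$, where $Z_0$ is standard Gaussian and $S_0$ has a law that depends only on $d_L$ and has an atom at $0$. The lower limit of $W_1(S,Z)$ is at least $\gamma^LW_1(S_0,Z_0)$, which is unbounded in $L$.
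\end{example}

\begin{thebibliography}{FHMNP25}

\bibitem[APH20]{APH20} D.~Agrawal, T.~Papamarkou and J.~Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem[AST22]{AST22} Y.~Asao, R.~Sakamoto and S.~Takagi. Convergence of neural networks to Gaussian mixture distribution. arXiv:2204.12100, 2022.

\bibitem[BD26]{BD26} F.~Bassetti and V.~De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.

\bibitem[BFFP21]{BFFP21} D.~Bracale, S.~Favaro, S.~Fortini and S.~Peluchetti. Large-width functional asymptotics for deep Gaussian neural networks. \emph{ICLR}, 2021.

\bibitem[BGRS24]{BGRS24} K.~Balasubramanian, L.~Goldstein, N.~Ross and A.~Salim. Gaussian random field approximation via Stein's method with applications to wide random neural networks. \emph{Appl. Comput. Harmon. Anal.} 72, 2024.

\bibitem[BKMS21]{BKMS21} M.~Braverman, G.~Kol, S.~Moran and R.~Saxena. Near optimal distributed learning of halfspaces for two parties. \emph{COLT}, 2021.

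\bibitem[BM02]{BM02} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 2002.

\bibitem[BR25]{BR25} K.~Balasubramanian and N.~Ross. Finite-dimensional Gaussian approximation for deep neural networks: universality in random weights. arXiv:2507.12686, 2025.

\bibitem[Cel26]{Cel26} L.~Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

\bibitem[Cla87]{Cla87} K.~Clarkson. New applications of random sampling in computational geometry. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem[FHMNP25]{FHMNP25} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. \emph{Probab. Theory Related Fields} 191, 2025.

\bibitem[GKR26]{GKR26} F.~Giovagnini, S.~Kotitsas and M.~Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

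\bibitem[Han23]{Han23} B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem[HN20]{HN20} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.

\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem[LAJ+23]{LAJ23} H.~Lee, F.~Ayed, P.~Jung, J.~Lee, H.~Yang and F.~Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem[LBN+18]{LBN18} J.~Lee, Y.~Bahri, R.~Novak, S.~Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

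\bibitem[MRH+18]{MRH18} A.~Matthews, M.~Rowland, J.~Hron, R.~Turner and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

\bibitem[Nea96]{Nea96} R.~Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem[Oss87]{Oss87} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 1987.

\bibitem[Pet75]{Pet75} V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem[Pin94]{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem[VW96]{VW96} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\section{Supplemental Material}

\subsection{Classical inequalities}

Below, the $\xi_j$ are finitely many independent random elements, and the $\eps_j$ are independent uniform signs, independent of them. The symbol $\|\cdot\|_*$ stands for any seminorm on $\bR^T$.

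\begin{itemize}
\item[(F1)] \emph{Symmetrization} \cite[Lemma 6.3]{LT91}. For centered $\xi_j$,
\[
\tfrac12\,\bE\Big\|\sum_j\eps_j\xi_j\Big\|_*\le\bE\Big\|\sum_j\xi_j\Big\|_*\le2\,\bE\Big\|\sum_j\eps_j\xi_j\Big\|_* .
\]

\item[(F2)] \emph{Dudley's inequality} \cite[Corollary 2.2.8]{VW96}. Let $Y$ be a centered Gaussian process on $T$, or a Rademacher sum $\sum_j\eps_jx_j$ with deterministic $x_j$. Its canonical distance is $d(s,t):=\|Y(s)-Y(t)\|_{L^2}$. Let $N(\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $T$. With an absolute constant $C$,
\[
\bE\max_{d(s,t)\le\Delta}|Y(s)-Y(t)|\le C\int_0^\Delta\sqrt{1+\log N(\epsilon)}\,d\epsilon .
\]

\item[(F3)] \emph{Hoffmann-J{\o}rgensen's inequality} \cite[Theorem 6.20]{LT91}. For centered $\xi_j$ and $p\ge2$,
\[
\Big(\bE\Big\|\sum_j\xi_j\Big\|_*^p\Big)^{1/p}\le C(p)\Big(\bE\Big\|\sum_j\xi_j\Big\|_*+\big(\bE\max_j\|\xi_j\|_*^p\big)^{1/p}\Big).
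\]

\item[(F4)] \emph{The Kolmogorov--Rogozin inequality} \cite[Chapter III]{Pet75}. Put $Q(\xi,a):=\sup_x\bP(x\le\xi\le x+a)$. For real $\xi_j$ and $a>0$, with an absolute constant $C$,
\[
Q\Big(\sum_j\xi_j,a\Big)\le C\Big(\sum_j\big(1-Q(\xi_j,a)\big)\Big)^{-1/2}.
\]

\item[(F5)] \emph{Smoothness of $L^r$} \cite[Section 2]{Pin94}. For $2\le r<\infty$, a deterministic $x\in L^r$ and centered $L^r$-valued $\xi_j$,
\[
\bE\Big\|x+\sum_j\xi_j\Big\|_r^2\le\|x\|_r^2+(r-1)\sum_j\bE\|\xi_j\|_r^2 .
\]
This follows by adding one term at a time, because the second derivative of $s\mapsto\|x+sy\|_r^2$ is at most $2(r-1)\|y\|_r^2$.

\item[(F6)] \emph{Contraction} (compare \cite[Theorem 4.12]{LT91}). If deterministic functions satisfy $|x_j(s)-x_j(t)|\le|x'_j(s)-x'_j(t)|$ for all $j,s,t$, then
\[
\bE\max_T\sum_j\eps_jx_j\le\bE\max_T\sum_j\eps_jx'_j .
\]
To check the constant, replace one function at a time, using the identity
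\[
\bE\max_T(u+\eps x)=\tfrac12\max_{s,t\in T}\big(u(s)+u(t)+|x(s)-x(t)|\big).
\]
\end{itemize}

\subsection{Signs of a random affine function}

\begin{lemma}\label{lem:cut}
Let $g$ be a random affine function on $\bR^d$ with any law, let $T\subset\bR^d$ be finite, and let $0<\epsilon\le1$. There is a nonrandom partition of $T$ into at most $C\epsilon^{-C}$ cells, where $C=C(d)$, such that for each cell the function $\sgn g\in\{-1,0,1\}$ is constant on it with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Only the sign pattern of $g$ on $T$ matters, so we may assume that $g$ has finitely many possible values. Say that an affine function \emph{crosses} a relatively open simplex if its sign is not constant there. This happens exactly when it is positive at one vertex and negative at another. The set of functions crossing a given simplex is thus a Boolean combination of at most $2d+2$ half-spaces in $\bR^{d+1}$. These sets have VC dimension bounded in terms of $d$.

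The $\epsilon$-net theorem \cite{HW87} states that, for a class of VC dimension $v$ and a finitely supported probability measure, some set of at most $C(v)\epsilon^{-2}$ points meets every member of measure greater than $\epsilon$. We therefore obtain a family $H$ of at most $C\epsilon^{-2}$ affine functions with the following property. A simplex crossed by no member of $H$ is crossed by $g$ with probability at most $\epsilon$.

The zero sets of the nonconstant members of $H$ cut a cube containing $T$ into a polyhedral complex with at most $C\epsilon^{-2d}$ faces. The simplices of its barycentric subdivision correspond to chains of at most $d+1$ faces, so there are at most $C\epsilon^{-2d(d+1)}$ of them. Their relative interiors partition the cube. Each lies in the relative interior of a face, so no member of $H$ crosses it. Their nonempty intersections with $T$ form the required partition.
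\end{proof}

\end{document}
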